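# A Sharp Lower Bound on the Coupling Strength for Pinning Impulsive Synchronization of Uncertain One-Sided Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how weakly a network may be coupled and still be synchronized by pinning impulses. The network is undirected and connected, and some node is neither pinned nor adjacent to a pinned node. The identical, possibly time-varying node dynamics are known only to satisfy a one-sided Lipschitz condition with constant $\gamma$. The standard criterion requires a coupling strength $c>\gamma/\lambda_U$, where $\lambda_U$ is the smallest eigenvalue of the Laplacian grounded at the pinned nodes. We prove that no deterministic, causal, Zeno-free impulsive controller guarantees synchronization if $c<\gamma/\lambda_F$, where $\lambda_F$ is obtained by also grounding the neighbors of the pinned nodes. An event-triggered controller succeeds for every $c>\gamma/\lambda_F$ under either of two graph conditions, which cover almost every graph with a fixed number of pinned nodes. On unweighted graphs of maximum degree $\Delta$, the largest factor by which the standard criterion can be improved is exactly $\Delta+\sqrt{\Delta^2-\Delta}$.

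## I. Introduction

Pinning control steers a complex dynamical network to a reference trajectory by acting on a few nodes and relying on the coupling to carry the others along. Global results usually assume a one-sided Lipschitz, or QUAD, condition on the node dynamics with some constant $\gamma$. They lead to the criterion $c\lambda_U>\gamma$, where $c$ is the coupling strength and $\lambda_U$ is the smallest eigenvalue of the Laplacian submatrix of the unpinned nodes (see, e.g., [1], [2], [3]). This eigenvalue has become a standard measure for comparing pinning sets [3].

Continuous feedback is not needed to obtain the criterion. Zhang [4] obtained it with impulses that shrink the error of a pinned node whenever that error reaches a decaying threshold. The controller uses no model of the node dynamics, and it is free of Zeno behavior, meaning that bounded time intervals contain finitely many impulses. Astri, Saleem, and Zhang [5] recently allowed actuation delays under the same spectral condition and an additional Lipschitz assumption.

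These conditions are sufficient for particular controllers, and they leave open what a better controller could do. Linear controllability gives little guidance. For instance, a path of identical linear nodes is controllable from one end for every $c>0$. Limits valid for all feedback laws were introduced by Xie and Guo [6] and studied for networks by Li and Shi [7], but they concern discrete-time systems with Lipschitz-type uncertainty.

We show that, under the one-sided condition alone, any gain over the standard criterion is confined to one further layer of nodes. Suppose the graph is undirected and connected and has nodes at distance at least two from the pinning set. Let $\lambda_F$ be the smallest eigenvalue of their Laplacian submatrix. If $c\lambda_F<\gamma$, then from almost every initial state, each deterministic, causal, Zeno-free impulsive controller produces unbounded errors for some admissible time-varying node dynamics. This holds even with full state information and arbitrarily large impulses. To our knowledge, no such bound has been given before.

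We then modify the trigger of [4] so that it uses the errors of adjacent nodes. The resulting controller matches the lower bound under a rank condition or a spectral condition. For dense random graphs with $N$ nodes and a fixed number of pinned nodes, this identifies the exact threshold, which is smaller than $\gamma/\lambda_U$ by a factor of order $N$. For unweighted graphs of bounded degree, we determine the largest possible improvement.

Section II defines the admissible controllers and the coupling threshold. Section III proves the lower and upper bounds, Section IV presents an extremal network, and Section V concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\mathbf 1$ for the all-ones vector. For a node set $E$, $\mathbf 1_E$ is its indicator vector, and $y_E$ and $L_E$ are the corresponding subvector and principal submatrix. For $r\in\mathbb R$, let $r^\pm=\max\{\pm r,0\}$.

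## II. Problem Formulation

Consider the network

$$\dot x_i=f(t,x_i)+c\sum_{j\ne i}a_{ij}\Gamma(x_j-x_i),\qquad i=1,\dots,N,\quad t\ge0,\tag{1}$$

where $x_i\in\mathbb R^n$, $c>0$ is constant, and $\Gamma$ is symmetric and positive definite. The weights $a_{ij}=a_{ji}\ge0$ define a connected graph. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

For $\gamma>0$, let $\mathcal Q_\gamma$ be the class of continuously differentiable $f$ such that

$$(x-y)^\top\big(f(t,x)-f(t,y)\big)\le\gamma\,(x-y)^\top\Gamma(x-y)\tag{2}$$

for all $t\ge0$ and $x,y\in\mathbb R^n$. This is the assumption of [4] with its constant matrix equal to $\gamma I_n$. The reference satisfies $\dot z=f(t,z)$, the errors are $e_i=x_i-z$, and synchronization means that $e(t)\to0$ as $t\to\infty$.

Let $S\neq\emptyset$ be the set of pinned nodes, $l=|S|$, and $U$ the set of unpinned nodes. Split $U$ into the set $H$ of nodes with a neighbor in $S$ and the set $F$ of the remaining nodes. **We assume throughout that $F\ne\emptyset$.**

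A *pinning trajectory* is a left-continuous function $x$ on $[0,\infty)$ that has finitely many jumps in each bounded interval and solves (1) between them. Only the states $x_i$ with $i\in S$ may jump. Given $x(0)$ and $z(0)$, a *controller* assigns a pinning trajectory $x^f$ with these initial data to each $f\in\mathcal Q_\gamma$, subject to causality:

$$f=\tilde f\ \text{ on }[0,T]\times\mathbb R^n\quad\Longrightarrow\quad x^f=x^{\tilde f}\ \text{ on }[0,T].\tag{3}$$

This covers every deterministic Zeno-free rule that chooses impulse times and sizes from the history of $x$ and $z$. The rule may be centralized or adaptive, and it may know $L$, $c$, $\Gamma$, $\gamma$, and the entire past of $f$.

The *coupling threshold* $c^*$ is the infimum of those $c$ for which, for all initial data, some controller achieves synchronization for every $f\in\mathcal Q_\gamma$. Define

$$\lambda_U=\lambda_{\min}(L_U),\qquad \lambda_F=\lambda_{\min}(L_F),$$

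so that $0<\lambda_U\le\lambda_F$. Theorem 1 of [4] gives $c^*\le\gamma/\lambda_U$.

By the Perron–Frobenius theorem, $L_F$ has a nonnegative unit eigenvector $u$ for $\lambda_F$. Extend $u$ by zeros. Since no edge joins $F$ to $S$,

$$Lu=\lambda_Fu-v,\tag{4}$$

where $v_j=\sum_{i\in F}a_{ji}u_i$ for $j\in H$ and $v_j=0$ otherwise. Fix a node $o\in F$ with $u_o>0$, and let $J$ consist of $o$ and its neighbors. Then $J\subseteq U$.

## III. Synchronization Criteria

We begin with a condition that every controller needs.

**Theorem 1.** *Suppose $c\lambda_F<\gamma$ and $e_i(0)\ne0$ for some $i\in J$. Then for every controller there is an $f\in\mathcal Q_\gamma$ such that $\limsup_{t\to\infty}\|e(t)\|=\infty$. In particular, $c^*\ge\gamma/\lambda_F$.*

*Proof.* After a reduction to scalar nodes, Step 2 forces one large error peak. The peak can be repeated unless the controller brings $e_J$ exactly to zero, and Steps 3 and 4 prevent this.

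*Step 1: Reduction.* Choose a unit eigenvector $\xi$ of $\Gamma$ with $\xi^\top e_i(0)\ne0$ for some $i\in J$. Rescaling time divides $f$ and $\Gamma$ by the same constant and preserves (2), so we may assume $\Gamma\xi=\xi$. We use only functions $f(t,x)=g\big(t,\xi^\top(x-z(0))\big)\xi$, where the scalar function $g(t,r)$ satisfies

$$g\in C^1,\qquad g(t,0)=0,\qquad \partial_rg\le\gamma.\tag{5}$$

Since $\Gamma-\xi\xi^\top$ is positive semidefinite, such an $f$ belongs to $\mathcal Q_\gamma$. The reference is constant, and between impulses $y_i=\xi^\top e_i$ satisfies

$$\dot y_i=g(t,y_i)-c(Ly)_i.\tag{6}$$

Write $y^g$ for the trajectory produced by the controller, and fix $\gamma_0\in(c\lambda_F,\gamma)$.

*Step 2: Forcing a peak.* Let $T\ge0$, $R>0$, and $\bar y\in\mathbb R^N$ with $\bar y_J\ne0$. We claim that there are $T'\ge T+1$ and a nonincreasing $\psi\in C^1$ with $\psi(0)=0$ that have the following property. For every continuous $\eta$ on $[T,T']$ that is positive on $(T,T')$, there are $K,\varepsilon>0$ such that, if

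$$|g(t,r)-\gamma_0r-K\eta(t)\psi(r)|\le\varepsilon\quad\text{on }[T,T']\times\mathbb R,\tag{7}$$

then every pinning trajectory of (6) with $y(T)=\bar y$ has $\|y(t)\|>R$ for some $t\in[T,T']$.

By the symmetry $y\mapsto-y$, we may suppose $\bar y_j=2\delta>0$ for some $j\in J$. Put

$$\psi(r)=(r^-)^2,\qquad \nu=\tfrac12(\gamma_0-c\lambda_F)>0,\qquad \omega=\nu u+cv.$$

The vector $\omega$ is nonnegative and vanishes on $S$. Also $\omega_j>0$: if $u_j=0$, then $j$ is a neighbor of $o$, and (4) gives $v_j\ge a_{jo}u_o>0$. Let $C=(\gamma_0+c\|L\|)R+1$ and $\ell=\delta/C$. Choose $T'\ge T+\ell+1$ so that

$$\tfrac12\,\omega_j\delta\ell\exp\big(\nu(T'-T-\ell)\big)>R.\tag{8}$$

Suppose the claim fails for some $\eta$. Then for each $K=1,2,\dots$ there are a $g$ satisfying (7) with $\varepsilon=1/K$ and a trajectory from $\bar y$ with $\|y\|\le R$ on $[T,T']$. Between impulses,

$$\dot y_i\ge K\eta(t)(y_i^-)^2-C.\tag{9}$$

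For $i\in U$ the function $y_i$ has no jumps, so integration gives

$$K\int_T^{T'}\eta\,(y_i^-)^2\,dt\le2R+C(T'-T).$$

Since $y_i^-\le R$ and $\eta$ is bounded away from zero on compact subsets of $(T,T')$, it follows that

$$\int_T^{T'}y_i^-\,dt\to0\quad\text{as }K\to\infty,\qquad i\in U.\tag{10}$$

Inequality (9) also gives $y_j\ge\delta$ on $[T,T+\ell]$.

The function $m=u^\top y$ has no jumps. By (4), (7), and $\psi\ge0$,

$$\dot m\ge\nu m+\omega^\top y-\varepsilon\mathbf 1^\top u\ge\nu m+\omega_jy_j^+-\sum_{i\in U}\omega_iy_i^--\varepsilon\mathbf 1^\top u.$$

By (10), there is a time $t_1\in[T,T+\ell/2]$, depending on $K$, with $m(t_1)\ge-o(1)$. Integrating from $t_1$ and using (10) again yields

$$m(T')\ge\tfrac12\,\omega_j\delta\ell\exp\big(\nu(T'-T-\ell)\big)-o(1).$$

For large $K$ this exceeds $R$ by (8), whereas $m(T')\le\|y(T')\|\le R$. The claim follows.

*Step 3: Impulse-free solutions can be kept away from $y_J=0$.* For $0\le s<T'$, let $\mathcal B_s$ be the Banach space of $C^1$ functions $h(t,r)$ that vanish for $r=0$ and for $t\notin(s,T')$, with finite norm

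$$\|h\|_{C^1}=\sup\max\{|h|,|\partial_th|,|\partial_rh|\}.$$

Let $g$ satisfy (5) and let $\bar y_J\ne0$. Denote by $y(t;h)$ the impulse-free solution of (6) with $g+h$ in place of $g$ and $y(s)=\bar y$. It exists for all $t\ge s$ because $\partial_r(g+h)$ is bounded above. We claim that, for a dense set of $h\in\mathcal B_s$, we have $y_J(t;h)\ne0$ throughout $[s,T']$.

Let $\tau(h)$ be the first zero of $y_J(\cdot\,;h)$ in $[s,T']$, and set $\tau(h)=T'+1$ if there is none. By continuous dependence of solutions on $h$, $\tau$ is lower semicontinuous. By Baire's theorem, a real lower semicontinuous function on a complete metric space has a dense set of continuity points. It therefore suffices to show that $\tau$ is discontinuous at every $h$ with $\tau_0:=\tau(h)\le T'$. Fix such an $h$, and note that $\tau_0>s$.

First, there are times $t_m\uparrow\tau_0$ at which $y_J$ has two distinct nonzero entries. Otherwise, on some interval $(\tau_0-\delta,\tau_0)$, all nonzero entries of $y_J$ coincide. The ratios $|y_i|/\max_{k\in J}|y_k|$, $i\in J$, are then continuous with values in $\{0,1\}$, so the support $E\neq\emptyset$ of $y_J$ is constant there. Both possible cases give a contradiction.

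- If $o\notin E$, then $0=\dot y_o=c\sum_{i\in E}a_{oi}y_i\ne0$.
- If $o\in E$, then $|y_i|\le|y_o|$ for all neighbors $i$ of $o$. Hence $|\dot y_o|\le C'|y_o|$ for a constant $C'$, and $y_o(\tau_0)\ne0$.

Passing to a subsequence, we obtain fixed disjoint node sets $E_1,E_2$, both meeting $J$, such that for every $m$ each $E_k$ is the set of all nodes at which $y(t_m)$ takes a certain nonzero value.

Let $\Psi$ be the transition matrix of the variational equation along $y(\cdot\,;h)$. The derivative of $y(\tau_0;h)$ in a direction $\tilde h\in\mathcal B_s$ is

$$\int_s^{\tau_0}\Psi(\tau_0,t)\,\big(\tilde h(t,y_i(t))\big)_{i=1}^N\,dt.$$

These derivatives form a linear, hence closed, subspace $\mathcal R\subseteq\mathbb R^N$. Choose a smooth compactly supported $\chi(r)$ that equals one at the value of $y(t_m)$ on $E_k$ and vanishes at $0$ and at the other entries of $y(t_m)$. Multiplying $\chi$ by bumps in time of unit integral that concentrate at $t_m$ shows that $\Psi(\tau_0,t_m)\mathbf 1_{E_k}\in\mathcal R$. Letting $m\to\infty$ gives $\mathbf 1_{E_k}\in\mathcal R$.

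For $k=1,2$, choose a direction $\tilde h_k$ with derivative $\mathbf 1_{E_k}$ and a node $i_k\in E_k\cap J$. For $\zeta\in\mathbb R^2$, put $h_\zeta=h+\zeta_1\tilde h_1+\zeta_2\tilde h_2$ and

$$G(t,\zeta)=\big(y_{i_1}(t;h_\zeta),\,y_{i_2}(t;h_\zeta)\big).$$

Then $G$ is $C^1$, $G(\tau_0,0)=0$, and $\partial_\zeta G(\tau_0,0)=I_2$. By the implicit function theorem, for some $0<\delta<\min\{1,\tau_0-s\}$, the zeros of $G$ with $|t-\tau_0|\le\delta$ and small $\zeta$ lie on a $C^1$ curve $\zeta=\zeta(t)$. Its image has zero area, so there are arbitrarily small $\zeta$ outside that image. For these $\zeta$, $y_J(\cdot\,;h_\zeta)$ has no zero with $|t-\tau_0|\le\delta$. By continuous dependence, it has none in $[s,\tau_0-\delta]$ either. Hence $\tau(h_\zeta)\ge\tau_0+\delta$, and $\tau$ is discontinuous at $h$.

*Step 4: Controlled solutions can be kept away from $y_J=0$.* Let $g$ satisfy (5), with $\partial_rg\le\gamma_0$ for $t\in[T,T']$ and $y^g_J(T)\ne0$. Let $0<\varepsilon\le\gamma-\gamma_0$, so that $g+h$ satisfies (5) whenever $h\in\mathcal B_T$ and $\|h\|_{C^1}<\varepsilon$. We claim that, for some such $h$, $y^{g+h}_J$ has no zero in $[T,T']$.

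Suppose not. We construct times $T=s_0<s_1<\dots<T'$ and functions $h_0=0,h_1,\dots$ in $\mathcal B_T$ such that $y^{g+h_k}_J\ne0$ on $[T,s_k]$ and $y^{g+h_k}$ has at least $k$ jumps in $[T,s_k)$.

Given $s_k$ and $h_k$, apply Step 3 to $g+h_k$ with initial state $y^{g+h_k}(s_k)$. It provides $h_{k+1}$ with

$$h_{k+1}-h_k\in\mathcal B_{s_k},\qquad\|h_{k+1}-h_k\|_{C^1}<2^{-k-2}\varepsilon,$$

whose impulse-free solution has $y_J\ne0$ on $[s_k,T']$. By (3), $y^{g+h_{k+1}}$ agrees with $y^{g+h_k}$ up to time $s_k$. By our supposition, $y_J^{g+h_{k+1}}$ has a first zero $t^*\in(s_k,T']$. The controlled trajectory must therefore jump at some time in $[s_k,t^*)$. Choose $s_{k+1}$ strictly between that time and $t^*$.

The functions $h_k$ converge in $\mathcal B_T$ to some $h_\infty$ with $\|h_\infty\|_{C^1}<\varepsilon$, and $h_\infty=h_k$ for $t\le s_k$. By (3), $y^{g+h_\infty}$ has infinitely many jumps in $[T,T']$. This is impossible for a pinning trajectory.

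*Step 5: Iteration.* Start with $g_0(t,r)=\gamma_0r$ and $T_0=0$. Suppose that $g_k$ satisfies (5), equals $\gamma_0r$ for $t\ge T_k$, and has $y_J^{g_k}(T_k)\ne0$. Apply Step 2 with $T=T_k$, $R=k+1$, and $\bar y=y^{g_k}(T_k)$, and put $T_{k+1}=T'$. Take $\eta(t)=(t-T)^2(T'-t)^2$ on $[T,T']$ and $\eta=0$ elsewhere. Decrease the resulting $\varepsilon$, if necessary, so that $\varepsilon\le\gamma-\gamma_0$.

Step 4, applied to $g_k+K\eta\psi$, gives a function $h$. Set $g_{k+1}=g_k+K\eta\psi+h$. This function satisfies the induction hypotheses at $T_{k+1}$ and agrees with $g_k$ up to $T_k$. It also satisfies (7), so $\|y^{g_{k+1}}\|$ exceeds $k+1$ somewhere in $[T_k,T_{k+1}]$.

Since $T_k\to\infty$, there is a function $g$ satisfying (5) that agrees with each $g_k$ up to $T_k$. By (3), $y^g$ has all of these peaks. The inequality $\|e\|\ge\|y\|$ completes the proof. ∎

**Remark 1.** Condition (2) permits arbitrarily strong damping of errors of one sign. The controller may pull the errors in $H$ to zero, but with bounded errors it cannot hold them beyond zero, as it would need to do to help the nodes in $F$ further. Taking $T=0$ and $\eta\equiv1$ in Step 2 gives a second statement. Under the hypotheses of Theorem 1, for every $R$ there is a *time-invariant* $f\in\mathcal Q_\gamma$ for which every pinning trajectory has $\sup_t\|e(t)\|>R$, even if the impulses are designed with full knowledge of $f$.

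Constructing the unknown dynamics in response to the controller is an idea used in [6]. The function obtained in Step 5 is time-varying and need not be globally Lipschitz. Theorem 1 therefore makes no claim about the smaller class considered in [5].

We turn to sufficient conditions. Let $B=(a_{ji})_{j\in U,\,i\in S}$, regard $u$ and $v$ as vectors indexed by $U$, and define

$$\theta=\sup_D\ \min_{p\ne0,\ B^\top p=0}\ \frac{p^\top DL_Up}{p^\top Dp},\tag{11}$$

where $D$ ranges over positive definite diagonal matrices. The choice $D=I$ gives $\theta\ge\lambda_U$. The choice $p=u$, together with (4), gives $\theta\le\lambda_F$.

Given $W=\operatorname{diag}(w_j)_{j\in U}$, define for each $i\in S$

$$\hat e_i=e_i+\sum_{j\in H}a_{ij}w_je_j.$$

Node $i$ applies the impulse

$$e_i(t^+)=e_i(t)-d_i\hat e_i(t)\quad\text{whenever}\quad\|\hat e_i(t)\|^2=\alpha_i\exp(-\beta_it),\tag{12}$$

where $0<d_i<1$, $\beta_i>0$, and $\alpha_i>\|\hat e_i(0)\|^2$. For $W=0$ this is the controller of [4].

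**Theorem 2.** *If $c\theta>\gamma$, there is a positive definite diagonal $W$ such that*

$$Q:=\tfrac c2(WL_U+L_UW)-\gamma W+cWBB^\top W>0.\tag{13}$$

*For every such $W$ and every $f\in\mathcal Q_\gamma$, rule (12) is Zeno-free and the errors converge to zero exponentially. In particular, $c^*\le\gamma/\theta$.*

*Proof.* Choose $D$ so that $p^\top D(cL_U-\gamma I)p>0$ for all nonzero $p\in\ker B^\top$. By compactness of the unit sphere, for large $k$,

$$p^\top D(cL_U-\gamma I)p+ck\|B^\top p\|^2>0\quad\text{for all }p\ne0.$$

With $W=kD^{-1}$, the left-hand side equals $(Dp)^\top Q(Dp)/k$. This proves (13).

An impulse at node $i$ multiplies $\hat e_i$ by $1-d_i$ and leaves $e_U$ and the other $\hat e_j$ unchanged. Hence $\|\hat e_i(t)\|^2\le\alpha_i\exp(-\beta_it)$ as long as the solution is defined. The function $V=\sum_{j\in U}w_j\|e_j\|^2$ is continuous. Using (2) and $e_S=\hat e-(B^\top W\otimes I_n)e_U$, we get

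$$\begin{aligned}\dot V&\le2e_U^\top\big((\gamma W-cWL_U)\otimes\Gamma\big)e_U+2c\,e_U^\top(WB\otimes\Gamma)e_S\\&=-2e_U^\top(Q\otimes\Gamma)e_U+2c\,e_U^\top(WB\otimes\Gamma)\hat e\\&\le-C_1V+C_2\sum_{i\in S}\alpha_i\exp(-\beta_it),\end{aligned}$$

with $C_1,C_2>0$ independent of $f$. Thus $e_U$, and then $e_S$, obey exponentially decaying bounds.

It remains to exclude Zeno behavior. Suppose that the impulse times first accumulate at a finite time $\bar t$. On $[0,\bar t)$ the errors are bounded, and so is $z$ by (2). Hence $\|\dot{\hat e}_i\|\le C_3$ between impulses. If $t$ and $t+\ell$ are consecutive impulse times of node $i$, then

$$\sqrt{\alpha_i}\exp(-\beta_it/2)\big(\exp(-\beta_i\ell/2)-1+d_i\big)\le C_3\ell.$$

Since $d_i>0$ and $t<\bar t$, this bounds $\ell$ away from zero, which contradicts the accumulation. ∎

**Remark 2.** The threshold trigger and the Zeno argument are adapted from [4], and the construction of $W$ is the usual Finsler argument [8]. The change in the jump map is essential. For $n=1$, $\Gamma=1$, and $f=\gamma x$, the impulses of [4] keep positive errors positive. Then $\dot e_U\ge(\gamma I-cL_U)e_U$ componentwise, so $c\lambda_U>\gamma$ is necessary for those impulses however they are timed. Rule (12) instead drives a pinned error to the side opposite to its neighbors.

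Theorems 1 and 2 give

$$\frac{\gamma}{\lambda_F}\le c^*\le\frac\gamma\theta\le\frac{\gamma}{\lambda_U}.$$

The next result identifies networks for which the lower bound is exact. Let $b=B\mathbf 1$, so that $b_j$ is the total weight joining node $j$ to $S$.

**Theorem 3.** *We have $\theta=\lambda_F$, and hence $c^*=\gamma/\lambda_F$, under either of the following conditions.*

1. *The rows of $B$ indexed by $H$ are linearly independent.*
2. *All $v_j$ with $j\in H$ are positive, and*

$$(\kappa-1)(\lambda_N-\lambda_2)\le\lambda_2-\lambda_F,\qquad\text{where }\ \kappa=\frac{\max_{j\in H}b_j/v_j}{\min_{j\in H}b_j/v_j}.\tag{14}$$

*Proof.* Under the first condition, $B^\top p=0$ implies $p_H=0$. Taking $D=I$ in (11) gives $\theta\ge\lambda_F$.

Under the second condition, let $\sigma=2/\min_{j\in H}(b_j/v_j)$. Set $D_{jj}=\sigma b_j/v_j-1$ for $j\in H$ and $D_{jj}=1$ for $j\in F$. Then $1\le D_{jj}\le2\kappa-1$ for all $j$. Put $M=L_U-\lambda_FI$ and $\Phi(p)=p^\top DMp$. We must show that $\Phi\ge0$ on $\ker B^\top$.

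Since $Du=u$ and $Mu=-v$,

$$(DM+MD)u=-(D+I)v=-\sigma B\mathbf 1.$$

Together with $u\in\ker B^\top$, this gives $\Phi(p+ru)=\Phi(p)$ for all $p\in\ker B^\top$ and $r\in\mathbb R$. As $\mathbf 1^\top u>0$, we may assume $\mathbf 1^\top p=0$.

Let $\bar\lambda=(\lambda_2+\lambda_N)/2$. The extension of $p$ by zeros is orthogonal to $\ker L$, so

$$\|(L_U-\bar\lambda I)p\|\le\tfrac12(\lambda_N-\lambda_2)\|p\|.$$

Condition (14) implies $\bar\lambda\ge\lambda_F$. Therefore

$$\begin{aligned}\Phi(p)&\ge\Big(\bar\lambda-\lambda_F-\tfrac12(2\kappa-1)(\lambda_N-\lambda_2)\Big)\|p\|^2\\&=\big(\lambda_2-\lambda_F-(\kappa-1)(\lambda_N-\lambda_2)\big)\|p\|^2\ge0.\qquad∎\end{aligned}$$

Condition (14) holds for dense random networks. The case $q=1/2$ below is the uniform distribution on all graphs with $N$ labeled nodes.

**Corollary 1.** *Fix $l\ge1$ and $q\in(0,1)$, and include each edge independently with probability $q$ and weight one. With probability tending to one as $N\to\infty$, every pinning set of size $l$ satisfies*

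$$c^*=\frac{\gamma}{\lambda_F}=\frac{(1+o(1))\,\gamma}{q\big(1-(1-q)^l\big)N},\qquad\text{whereas}\qquad\frac{\gamma}{\lambda_U}\ge\frac{(1-o(1))\,\gamma}{ql}.$$

*Proof.* Hoeffding's inequality and a union bound over polynomially many events show that, with probability tending to one, the following hold uniformly in $S$. All degrees are $qN+o(N)$, $|F|=(1-q)^lN+o(N)$, and every node of $U$ has $q|F|+o(N)$ neighbors in $F$. By [9], with probability tending to one the adjacency matrix differs from $q\mathbf 1\mathbf 1^\top$ by $O(\sqrt N)$ in norm. Thus

$$\|L-qNI+q\mathbf 1\mathbf 1^\top\|=o(N).$$

It follows that $\lambda_2$ and $\lambda_N$ are $qN+o(N)$, so the graph is connected, and that $\lambda_F=q(N-|F|)+o(N)$.

The identity $\lambda_F=u^\top L_Uu$ now gives $(\mathbf 1^\top u)^2=|F|+o(N)$, and hence $\|u-|F|^{-1/2}\mathbf 1_F\|=o(1)$. By the Cauchy–Schwarz inequality, $v_j=(1+o(1))q\sqrt{|F|}$ uniformly in $j\in H$. Since $1\le b_j\le l$, we have $\kappa\le l+o(1)$. The left-hand side of the inequality in (14) is thus $o(N)$, while its right-hand side is $q|F|+o(N)$. Theorem 3 applies.

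Finally, $\lambda_U\le\mathbf 1^\top L_U\mathbf 1/(N-l)=\mathbf 1^\top b/(N-l)\le ql+o(1)$. ∎

For networks of bounded degree, the possible improvement does not grow with $N$.

**Theorem 4.** *Suppose all edges have weight one and all degrees are at most $\Delta$, where $\Delta\ge2$. Let $\rho=\Delta+\sqrt{\Delta^2-\Delta}$. Then*

$$c^*\ge\frac1\rho\cdot\frac{\gamma}{\lambda_U}.\tag{15}$$

*For every $\Delta\ge2$, some such network attains equality.*

*Proof.* For real numbers $p_i,p_j$, completing the square gives

$$(p_i-p_j)^2\ge\frac{p_i^2}{\rho}-\frac{p_j^2}{\rho-1}.$$

Write $p^\top L_Up$ as a sum of squared differences over edges, with $p=0$ on $S$. Apply this inequality to each edge joining $i\in F$ to $j\in H$. Every node of $H$ has at least one edge to $S$ and at most $\Delta-1$ edges to $F$, so

$$p^\top L_Up\ge\frac1\rho\,p_F^\top L_Fp_F+\Big(1-\frac{\Delta-1}{\rho-1}\Big)\|p_H\|^2.$$

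Because $\rho^2-2\Delta\rho+\Delta=0$, the last coefficient equals $\Delta/\rho$. The diagonal entries of $L_F$ are at most $\Delta$, so $\lambda_F\le\Delta$. Hence $\lambda_U\ge\lambda_F/\rho$, and (15) follows from Theorem 1. Section IV gives the networks that attain equality. ∎

**Remark 3.** Theorem 1 also bounds the number of pinned nodes. In the setting of Theorem 4, we have $|H|\le l\Delta$ and $\lambda_F|F|\le\mathbf 1^\top L_F\mathbf 1\le l\Delta(\Delta-1)$. Guaranteeing synchronization on $\mathcal Q_\gamma$ from all initial data requires $c\lambda_F\ge\gamma$, and therefore

$$l\ge\frac{N}{\Delta+1+c\Delta(\Delta-1)/\gamma}.$$

With $c/\gamma$ and $\Delta$ fixed, every controller needs a fixed fraction of the nodes to be pinned.

## IV. An Example

Fix $\Delta\ge2$. Take a complete bipartite graph with parts $H$ and $F$ of sizes $\Delta$ and $\Delta-1$, and attach a separate pinned leaf to each node of $H$. Every unpinned node has degree $\Delta$, and

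$$L_U=\begin{bmatrix}\Delta I_\Delta&-\mathbf 1\mathbf 1^\top\\-\mathbf 1\mathbf 1^\top&\Delta I_{\Delta-1}\end{bmatrix}.$$

Thus $\lambda_U=\Delta-\sqrt{\Delta^2-\Delta}$ and $\lambda_F=\Delta=\rho\lambda_U$. The rows of $B$ indexed by $H$ form an identity matrix, so Theorem 3 gives $c^*=\gamma/\Delta$. This is equality in (15).

The controller can be written down explicitly. For $c>\gamma/\Delta$ and $W=wI$ with $w>0$, condition (13) becomes

$$(\Delta+w-\gamma/c)(\Delta-\gamma/c)>\Delta(\Delta-1).$$

When $\Delta=3$, the network has eight nodes, three of them pinned. The criterion of [4] requires $c>\gamma/(3-\sqrt6)\approx1.816\gamma$, while the true threshold is $\gamma/3$. At $c=\gamma/2$, for instance, rule (12) with $w=6$ synchronizes the network for every $f\in\mathcal Q_\gamma$. Below $\gamma/3$, no controller does.

For comparison, take a path with $N\ge3$ nodes and one pinned end. The first condition of Theorem 3 holds again, and

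$$\lambda_U=2-2\cos\frac{\pi}{2N-1},\qquad\lambda_F=2-2\cos\frac{\pi}{2N-3}.$$

Their ratio tends to one. On long paths the criterion of [4] is therefore asymptotically optimal among all controllers, although the corresponding linear network is controllable at every positive coupling strength.

## V. Conclusions

When the node dynamics are known only through a one-sided Lipschitz constant, deterministic causal Zeno-free pinning impulses cannot guarantee synchronization below the coupling strength $\gamma/\lambda_F$. An event-triggered controller using the errors of adjacent nodes matches this bound under the conditions of Theorem 3, and hence on almost every graph with a fixed number of pinned nodes. On unweighted graphs of maximum degree $\Delta$ with $F\ne\emptyset$, the standard criterion can be improved by the factor $\Delta+\sqrt{\Delta^2-\Delta}$ and by no more.

The lower bound is not exact for every network. If two unpinned leaves are attached to one pinned node in the bipartite example, then $\lambda_F$ is unchanged. For $f=\gamma\Gamma x$, however, the difference of their errors is unaffected by impulses and decays only when $c>\gamma$. A formula for $c^*$ on all graphs, the case $F=\emptyset$, and the behavior at $c=c^*$ are not settled here.
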